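# Determinantal Point Processes with Interactions of Bounded Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A determinantal point process is specified by a function on pairs of points, but the logarithm of its probabilities usually contains interactions among arbitrarily many points. We determine the exceptions among processes with a Hermitian positive definite exclusion kernel.

First, we describe two families of kernels which have only pair interactions. One is the Szegő kernel of the disc, and the other is built from Jacobi's elliptic functions.

Second, we prove that every irreducible kernel with only pair interactions belongs to one of these families. This identifies all Ising models which are determinantal with a Hermitian kernel, on any number of sites.

Finally, we show that allowing interactions among three points, or among any fixed number, produces no further irreducible examples on a large ground set. This statement is false for general non-Hermitian kernels.

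# Chapter 1. Introduction

In a short paper on the normal law, Józef Marcinkiewicz proved the following theorem (Marcinkiewicz [1939]):

> If the exponential of a polynomial is a characteristic function, then the polynomial has degree at most two.

We will prove a theorem of the same kind for determinantal point processes, and find all the processes of degree two.

Our question comes from Rising [2013], who develops an analogy between finite determinantal processes and Gaussian vectors, on the grounds that both are governed by data attached to pairs. He also gives an example in which the dependence between two points changes with the state of a third. A Gaussian vector never behaves in this way, since its log density is quadratic. Which determinantal processes have a quadratic log density? Which have a cubic one, or one of any bounded degree?

Several nearby questions have been studied. Kulesza and Taskar [2012] compare determinantal processes with pairwise Markov random fields on two and three points, and Hino and Yano [2024] study their position inside the full log-linear model. Tadić [2014] and Sadeghi and Rinaldo [2019] describe conditional independencies. Shirai and Takahashi [2003] and Georgii and Yoo [2005] prove Gibbs properties, with no bound on the order of the interactions.

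There are also known examples. Cauchy's determinant makes certain gases with pair interactions determinantal (Gaudin [1966]), and Frobenius [1882] found its elliptic extension. For integrable projection kernels, which lie outside our setting, Bufetov [2016] shows that the conditional measures are orthogonal polynomial ensembles. Our contribution is the converse direction: we know of no earlier classification of the positive $L$-ensembles with pair interactions, or with interactions of bounded order.

Chapter 2 contains the definitions, and Chapter 3 the two families. The main results are Theorem 4.2.1, on pair interactions, and Theorem 5.3.1, on interactions of bounded order.

# Chapter 2. A Brief Survey of Interactions

## 2.1 Notation

A *kernel* on a set $\mathcal X$ is a Hermitian matrix $L=[L_{ij}]_{i,j\in\mathcal X}$ whose finite principal submatrices $L_S$ are positive definite. We take $\det L_\emptyset=1$. When $\mathcal X$ is finite, $L$ is the exclusion kernel of the positive $L$-ensemble $\mathbb P(Y=S)\propto\det L_S$. These are exactly the Hermitian determinantal processes which give positive probability to every subset. We allow $\mathcal X$ to be infinite, but $S$, $T$ and $U$ will always be finite.

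The graph $G(L)$ joins $i\ne j$ when $L_{ij}\neq0$, and $L$ is *irreducible* if this graph is connected. A *rescaling* of $L$ is a kernel $[a_i\bar a_jL_{ij}]$ with nonzero complex $a_i$.

Every function $P$ on finite sets has a unique expansion
$$P(S)=\sum_{U\subseteq S}\hat P(U),\qquad \hat P(U)=\sum_{S\subseteq U}(-1)^{|U\setminus S|}P(S).$$
Its *degree* is the supremum of $|U|$ over the nonzero coefficients, with all constants having degree zero. This is its degree as a polynomial in the indicator vector of $S$.

For $P(S)=\log\det L_S$ we write $J(U)=\hat P(U)$ and call this the *interaction* of $U$. The degree of $P$ is the *order* of $L$. Thus a positive $L$-ensemble is an Ising model exactly when its order is at most two. Rescaling changes only the interactions of single points. Also, $J(U)=0$ unless $U$ lies in one component of $G(L)$, so it suffices to study irreducible kernels.

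## 2.2 Conditioning

For $i,j\notin S$, define the Schur complement $L^S_{ij}=L_{ij}-L_{iS}L_S^{-1}L_{Sj}$. It satisfies $\det L_{S\cup T}=\det L_S\det L^S_T$, it commutes with rescaling, and it may be computed one element of $S$ at a time. The odds ratio of $i$ and $j$, given that the rest of the sample is $S$, equals
$$u_{ij}(S)=\frac{\det L_{S\cup\{i,j\}}\det L_S}{\det L_{S\cup\{i\}}\det L_{S\cup\{j\}}}=1-\frac{|L^S_{ij}|^2}{L^S_{ii}L^S_{jj}}=\exp\sum_{U\subseteq S}J(U\cup\{i,j\}).\tag{2.1}$$
We abbreviate $u_{ij}(\emptyset)$ to $u_{ij}$.

The order is at most two if and only if no odds ratio depends on $S$. In the running example of Rising [2013], we have $u_{13}(\emptyset)=280/289$ and $u_{13}(\{2\})=40/49$, so that example has order three.

## 2.3 Two Results on Principal Minors

**Theorem 2.3.1** (Loewy [1986]). *Let $M$ be an irreducible complex $n\times n$ matrix with $n\ge4$. Suppose that for every partition of the indices into two sets of size at least two, both off-diagonal blocks have rank at least two. Then any matrix with the same principal minors as $M$ is diagonally similar to $M$ or to $M^T$.*

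**Theorem 2.3.2** (Lin and Sturmfels [2009]). *The vectors of principal minors of complex $n\times n$ matrices form a closed algebraic subset of $\mathbb C^{2^n}$.*

# Chapter 3. Two Kernels with Pair Interactions

The determinants in this chapter are special cases of those of Cauchy and Frobenius. We derive them from formulas for the Schur complements, which we will need again.

## 3.1 The Szegő Kernel

For points $z_i$ of the open unit disc, put
$$M_{ij}=\frac1{1-z_i\bar z_j},\qquad b_v(i)=\frac{z_i-z_v}{1-\bar z_vz_i}.$$

**Theorem 3.1.1.** *If the points indexed by $S$ are distinct, then*
$$M^S_{ij}=M_{ij}\prod_{v\in S}b_v(i)\overline{b_v(j)},\qquad \det M_S=\prod_{i\in S}M_{ii}\prod_{\{i,j\}\subseteq S}|b_j(i)|^2 .$$

*Proof.* When $S$ has one element, the first formula is the identity
$$(1-z\bar a)(1-a\bar w)-(1-|a|^2)(1-z\bar w)=(z-a)(\bar w-\bar a).$$
Both formulas follow by conditioning on one point at a time. □

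Distinct points therefore give a kernel of order at most two. We call any rescaling of it a *Szegő kernel*.

## 3.2 The Elliptic Kernel

Fix $0<k<1$. Let $\operatorname{sn}$, $\operatorname{cn}$ and $\operatorname{dn}$ be the Jacobi functions with modulus $k$ and quarter period $K$. For real $x$, the number $\operatorname{cn}x\operatorname{dn}x+\mathrm i(1-k)\operatorname{sn}x$ has absolute value $1-k\operatorname{sn}^2x>0$. There is thus a unique continuous function $F$ on $\mathbb R$ with
$$F(x)^2=\operatorname{cn}x\operatorname{dn}x+\mathrm i(1-k)\operatorname{sn}x,\qquad F(0)=1 .$$
It satisfies $F(-x)=\overline{F(x)}$ and $|F(x)|^2=1-k\operatorname{sn}^2x$.

**Lemma 3.2.1.** $F(x)F(y)=F(x+y)+k\operatorname{sn}x\operatorname{sn}y\;\overline{F(x+y)}$.

*Proof.* Let $\sigma=\operatorname{sn}x\operatorname{sn}y$, and let $s,c,d$ be the values of $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ at $x+y$. The addition formulas (Whittaker and Watson [1927], Chapter XXII) give
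$$\operatorname{cn}x\operatorname{cn}y=c+\sigma d,\qquad \operatorname{dn}x\operatorname{dn}y=d+k^2\sigma c,$$
$$\operatorname{sn}x\operatorname{cn}y\operatorname{dn}y+\operatorname{sn}y\operatorname{cn}x\operatorname{dn}x=s(1-k^2\sigma^2).$$
With these, the square of either side of the claimed identity is
$$cd(1+k^2\sigma^2)+2k\sigma(1-ks^2)+\mathrm i(1-k)s(1-k^2\sigma^2).$$
The two sides are continuous on $\mathbb R^2$, never vanish, and agree at the origin. Hence they are equal. □

For real numbers $x_i$, put
$$M_{ij}=F(x_i-x_j),\qquad b_v(i)=\sqrt k\operatorname{sn}(x_i-x_v).$$

**Theorem 3.2.2.** *If the points indexed by $S$ are distinct modulo $2K$, then*
$$M^S_{ij}=\prod_{v\in S}b_v(i)b_v(j)\cdot\begin{cases}M_{ij},&|S|\text{ even},\\ \overline{M_{ij}},&|S|\text{ odd},\end{cases}\qquad \det M_S=\prod_{\{i,j\}\subseteq S}k\operatorname{sn}^2(x_i-x_j).$$

*Proof.* For $S=\{v\}$, apply Lemma 3.2.1 with $x=x_i-x_v$ and $y=x_v-x_j$. Since $b_v$ is real, the same formula holds with $M$ and $\overline M$ exchanged. We may therefore condition on one point at a time. □

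Points which are distinct modulo $2K$ again give a kernel of order at most two. We call any rescaling of it an *elliptic kernel*. In both families $|b_v(i)|<1$.

# Chapter 4. Classification of the Kernels of Order Two

Conditioning on a point rescales a Szegő kernel, while it rescales and transposes an elliptic kernel. We will show that a kernel of order two must do one of these two things, and then solve the resulting equations.

## 4.1 Preliminary Results

We start with $3\times3$ matrices.

**Lemma 4.1.1.** *Let $T$ have three elements. If $J(T)=0$, then $G(L_T)$ does not have exactly two edges. If $L_T$ has no zero entries, then $J(T)=0$ if and only if $\det[1/L_{ij}]_{i,j\in T}=0$.*

*Proof.* Rescale to unit diagonal and let $T=\{1,2,3\}$. Let $a,b,c$ be the squared moduli of the three off-diagonal entries. The condition $J(T)=0$ says that $\det L_T=(1-a)(1-b)(1-c)$, or
$$2\operatorname{Re}(L_{12}L_{23}L_{31})-ab-bc-ca+abc=0.$$
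If $c=0$, this forces $ab=0$. If $abc\neq0$, the left side is $abc\det[1/L_{ij}]$. □

It follows that an irreducible kernel of order at most two has no zero entries.

**Lemma 4.1.2.** *Let $L$ be irreducible of order at most two. Then every $2\times2$ submatrix whose row and column sets are disjoint is nonsingular.*

*Proof.* Suppose the block with rows $\{1,2\}$ and columns $\{3,4\}$ is $vw^*$. No entry of $v$ or $w$ is zero. For nonempty $S\subseteq\{1,2\}$ and $T\subseteq\{3,4\}$, put $\alpha_S=v_S^*L_S^{-1}v_S>0$ and $\beta_T=w_T^*L_T^{-1}w_T>0$. Then
$$1-\alpha_S\beta_T=\frac{\det L_{S\cup T}}{\det L_S\det L_T}=\prod_{i\in S,\,j\in T}u_{ij}.$$
Hence $1-\alpha_{12}\beta_T=(1-\alpha_1\beta_T)(1-\alpha_2\beta_T)$, so $\beta_T=(\alpha_1+\alpha_2-\alpha_{12})/(\alpha_1\alpha_2)$ does not depend on $T$. Taking $S=\{1\}$ gives $u_{13}=u_{13}u_{14}$. This is impossible, since $u_{13}>0$ and $u_{14}<1$. □

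We say that $L$ is *normalized at* $o$ if $L_{io}=1$ for all $i$, including $i=o$. A rescaling achieves this whenever column $o$ has no zeros. This normalization and the use of entrywise reciprocals are familiar from the theory of Pick kernels (Agler and McCarthy [2000]).

**Lemma 4.1.3.** *Let $L$ be irreducible, of order at most two, and normalized at $o$. Then at least one of the following holds for all $i,j$:*
$$\text{(I)}\quad L_{ij}-1=z_i\bar z_jL_{ij},\qquad\qquad\text{(II)}\quad L_{ij}-1=g_i\bar g_jL_{ji}.$$
*The vector $z$ or $g$ vanishes at $o$, takes its other values in the punctured unit disc, and is unique up to a common factor of modulus one.*

*Proof.* Assume first that $\mathcal X$ is finite. For $T\not\ni o$ we have
$$\det[L_{ij}-1]_{i,j\in T}=\det L_{T\cup\{o\}}=\det L_T\prod_{i\in T}u_{io}.$$
Thus $[(L_{ij}-1)/\sqrt{u_{io}u_{jo}}]$ and $L$ have the same principal minors on $\mathcal X\setminus\{o\}$. Both are Hermitian, so corresponding entries have equal moduli.

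The first matrix is diagonally similar to $L$ or $L^T$. On four or more points this follows from Theorem 2.3.1 and Lemma 4.1.2. On three points, the products of the entries around the triangle have the same modulus and real part, so they are equal or conjugate, which gives the claim. On fewer points it is immediate.

Since the moduli of the entries agree, the diagonal similarity can be taken unitary. This gives (I) or (II), with $|z_i|^2$ or $|g_i|^2$ equal to $u_{io}\in(0,1)$.

The two alternatives say that $[(L_{ij}-1)/L_{ij}]$ or $[(L_{ij}-1)/L_{ji}]$ has rank at most one. This proves the uniqueness. It also handles infinite $\mathcal X$, since if both alternatives failed they would fail on a common finite subset. □

Alternative (I) says that $L_{ij}=1/(1-z_i\bar z_j)$. In alternative (II), put $\rho_i=|g_i|^2$. Solving the equation together with its conjugate gives
$$L_{ij}=\frac{1+g_i\bar g_j}{1-\rho_i\rho_j}.\tag{4.1}$$
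The $g_i$ are distinct because $L$ is positive definite. For $i\ne o$, define
$$\xi_i=\frac{g_i}{1-\rho_i},\qquad \omega_i=\frac1{\bar\xi_i}=\frac{(1-\rho_i)g_i}{\rho_i}.$$
Each of these is an injective function of $g_i$.

**Lemma 4.1.4.** *Let $L$ be given by (4.1), and let $1,2,3$ be distinct points other than $o$.*

1. *$L_{12}L_{23}L_{31}$ is real if and only if $\xi_1,\xi_2,\xi_3$ are collinear.*
2. *$J(\{1,2,3\})=0$ if and only if $\xi_1,\xi_2,\xi_3$ are collinear or $\omega_1,\omega_2,\omega_3$ are collinear.*

*Proof.* Put $w_1=g_2\bar g_3$, $w_2=g_3\bar g_1$, $w_3=g_1\bar g_2$ and $\tau=(1+w_1)(1+w_2)(1+w_3)$. All sums below are cyclic. We will use
$$w_1w_2=\rho_3\bar w_3,\qquad w_1w_2w_3=\rho_1\rho_2\rho_3,\qquad |w_1|^2+|w_2|^2=\rho_3(\rho_1+\rho_2).$$
Write $\Delta(\xi)=\sum\operatorname{Im}(\xi_1\bar\xi_2)$, which vanishes exactly when the three points are collinear. The product $L_{12}L_{23}L_{31}$ is a positive multiple of $\tau$, and
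$$\operatorname{Im}\tau=\sum(1-\rho_3)\operatorname{Im}w_3=(1-\rho_1)(1-\rho_2)(1-\rho_3)\Delta(\xi).$$
This proves the first claim.

For the second, observe that
$$\frac1{L_{ij}}=E_{ij}-\bar g_ig_j,\qquad E_{ij}=\frac{1+\bar g_ig_j}{1+g_i\bar g_j}.$$
The matrix $E$ is Hermitian with unit diagonal and entries of modulus one. Put $\theta=\tau/\bar\tau-1$. Then $\det E=2\operatorname{Re}\theta$. The adjugate of $E$ has zero diagonal, and its entries in positions $(1,2),(2,3),(3,1)$ are $\theta E_{ij}$. The formula for the determinant of a rank one perturbation gives
$$\det[1/L_{ij}]=2\operatorname{Re}\Big[\theta\Big(1-\sum\frac{w_3+|w_3|^2}{1+w_3}\Big)\Big]=-\frac{4\operatorname{Im}\tau\,\operatorname{Im}N}{|\tau|^2},$$
where $N=\tau-\sum(w_3+|w_3|^2)(1+w_1)(1+w_2)$. On expanding, we find that $N$ differs by a real number from
$$-\sum\big(\rho_3\bar w_3+\rho_3(\rho_1+\rho_2)w_3+\rho_1\rho_2\rho_3\bar w_3\big).$$
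Therefore
$$\operatorname{Im}N=\sum\rho_3(1-\rho_1)(1-\rho_2)\operatorname{Im}w_3=\rho_1\rho_2\rho_3\,\Delta(\omega).$$
The second claim now follows from Lemma 4.1.1. □

We also need these coordinates for the elliptic kernel. Take $x_o=0$, so that the normalized kernel is $F(x_i-x_j)/(F(x_i)\overline{F(x_j)})$. By Lemma 3.2.1 it satisfies (II) with
$$g_i=\sqrt k\operatorname{sn}x_i\,\frac{\overline{F(x_i)}}{F(x_i)},\qquad \omega_i=\frac{\operatorname{cn}x_i\operatorname{dn}x_i}{\sqrt k\operatorname{sn}x_i}-\mathrm i\,\frac{1-k}{\sqrt k}.\tag{4.2}$$

## 4.2 Determinantal Ising Models

**Theorem 4.2.1.** *An irreducible kernel on any set has order at most two if and only if it is a Szegő kernel or an elliptic kernel. If it is real, it is a Szegő kernel with real $z_i$.*

*Proof.* Sufficiency was proved in Chapter 3. For necessity, normalize at any point $o$ and apply Lemma 4.1.3. In case (I), $L$ is a Szegő kernel. We therefore assume that (II) holds and (I) does not.

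Suppose that all the $\xi_i$ are collinear. By Lemma 4.1.4, the numbers $L_{ji}/L_{ij}$ have product one around every triangle of $\mathcal X\setminus\{o\}$. They are then of the form $a_i\bar a_j$ with $|a_i|=1$, and (I) holds with $z_i=a_ig_i$. This is a contradiction, so some $\xi_1,\xi_2,\xi_3$ are not collinear.

By Lemma 4.1.4, $\omega_1,\omega_2,\omega_3$ lie on a line. Any other $\xi_i$ misses at least one of the three lines through two of $\xi_1,\xi_2,\xi_3$. Applying the lemma to those two points and $i$ shows that $\omega_i$ lies on the line through $\omega_1,\omega_2,\omega_3$. This line misses the origin, since otherwise the points $\xi_i=1/\bar\omega_i$ would be collinear.

Multiply $g$ by a constant of modulus one so that the line becomes $\operatorname{Im}\omega=-\kappa$ with $\kappa>0$. Choose $k\in(0,1)$ with $(1-k)/\sqrt k=\kappa$. As $x_i$ runs through $(0,2K)$, the real part of $\omega_i$ in (4.2) takes every real value. We can therefore choose $x_i$ so that (4.2) gives our $\omega_i$, and hence our $g_i$. By (4.1), $L$ is an elliptic kernel.

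If $L$ is real, (I) and (II) coincide. The products $z_i\bar z_j$ are then real, so $z$ can be chosen real. □

**Corollary 4.2.2.** *An Ising model*
$$\mathbb P(Y=S)\propto\exp\Big(\sum_{i\in S}h_i+\sum_{\{i,j\}\subseteq S}J_{ij}\Big)$$
*on a finite set is determinantal with a Hermitian kernel if and only if the set splits into blocks, with $J_{ij}=0$ between blocks, such that on each block either*
$$J_{ij}=2\log\left|\frac{z_i-z_j}{1-z_i\bar z_j}\right|\qquad\text{or}\qquad J_{ij}=\log\big(k\operatorname{sn}^2(x_i-x_j)\big).$$
*The fields $h_i$ are arbitrary. A real symmetric kernel exists if and only if every block has the first form with real $z_i$.*

We close by checking that the second family is really needed.

**Lemma 4.2.3.** *An elliptic kernel on at least four points is not a Szegő kernel.*

*Proof.* Suppose $L$ is both. Conditioning on any point $o$ gives a rescaling of $L$ and also a rescaling of $L^T$. The product of the entries around any triangle avoiding $o$ is thus a positive multiple of its conjugate, and so is real. With at least four points, this covers every triangle.

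After normalizing at $o$, the kernel is therefore real. By (II), the $\omega_i$ lie on a line through the origin. They are distinct, and by (4.2) they also lie on a line which misses the origin. This is impossible. □

# Chapter 5. Kernels of Bounded Order

Suppose that a large kernel has bounded order greater than two. The minors of its Schur complements are then exponentials of polynomials, and they satisfy algebraic relations. We will show that such relations survive an unbounded change in the pair interactions, in either direction. One direction produces more attraction than the principal minors of any complex matrix allow.

## 5.1 Exponentials of Polynomials

In this section all functions are defined on the subsets of a finite set $A$, and all exponents are real. The word *large* means larger than a number depending only on the parameters named.

A function $\gamma$ is *multiplicative* if $\gamma(S)=\prod_{v\in S}\gamma(v)$ for some complex numbers $\gamma(v)$. We write $(\sigma_vf)(S)=f(S\cup\{v\})$ for $S\not\ni v$.

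**Lemma 5.1.1.** *Let $\gamma_1,\dots,\gamma_m,\beta$ be multiplicative, with $\gamma_l(v)\neq\beta(v)$ for all $l$ and $v$. If $|A|\ge m$, then $\beta$ is not a linear combination of the $\gamma_l$.*

*Proof.* Choose distinct $v_1,\dots,v_m\in A$. The operator $\prod_l(\sigma_{v_l}-\gamma_l(v_l))$ annihilates each $\gamma_l$ and multiplies $\beta$ by a nonzero constant. Evaluate at the empty set. □

Write $P\succ0$ if $P$ has degree $e\ge1$ and $\hat P(U)>0$ for every $U\subseteq A$ of size $e$. Write $P\succ Q$ if $P-Q\succ0$. The property $P\succ0$ is preserved by sums, by adding constants, and by restriction to subsets with at least $e$ elements. We will use two further facts.

**(a)** Given at most $q$ functions of degree at most $d$ on a large set, there is a subset of any prescribed size on which each pair either differs by a constant or is ordered by $\succ$. This is Ramsey's theorem, applied for each $e\le d$ to the signs of the degree $e$ coefficients of the differences.

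**(b)** Suppose $P\succ0$ has degree $e\ge2$, and $\alpha\subsetneq\alpha'$. On any set disjoint from $\alpha'$ with at least $e-1$ elements, the function $S\mapsto P(\alpha'\cup S)-P(\alpha\cup S)$ is $\succ0$. Indeed, its degree is at most $e-1$, and its coefficient at a set $U$ of that size is $\sum_{v\in\alpha'\setminus\alpha}\hat P(U\cup\{v\})$.

The next two results are discrete analogues of the theorem of Borel [1897] on linear relations among exponentials of entire functions. The proof adapts the usual Wronskian argument.

**Lemma 5.1.2.** *Let $|A|$ be large in terms of $d\ge1$ and $q$. Let $P_1,\dots,P_q$ have degree at most $d$, with $P_q\succ P_j$ for all $j<q$. If $\sum_jc_je^{P_j}=0$ with $c_j\in\mathbb C$, then $c_q=0$.*

*Proof.* We use induction on $d$. Suppose $c_q\ne0$. Pass to a large subset by (a), and merge terms whose exponents differ by a constant. We may then assume that $P_q\succ\dots\succ P_1$.

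Put two indices in the same group if their exponents differ by a function of degree at most one. The groups $C_1,\dots,C_s$ can be ordered so that $P_l-P_j\succ0$ has degree at least two whenever $l$ lies in a later group than $j$.

Choose disjoint sets $Y_1,\dots,Y_s\subseteq A$, each of size $q$. Fix a group $C_a$ and a member $P_*$ of it, and put $Q_l=P_l-P_*$ for $l\in C_a$. The functions $e^{Q_l}$ are constant multiples of multiplicative functions which differ at every point. By Lemma 5.1.1, they are linearly independent on the subsets of any $q-1$ elements of $Y_a$. We can therefore choose proper subsets $Z_j\subsetneq Y_a$, for $j\in C_a$, such that
$$\det\big[e^{Q_l(Z_j)}\big]_{j,l\in C_a}\ne0.\tag{5.1}$$
Put $\alpha_j=Y_1\cup\dots\cup Y_{a-1}\cup Z_j$. Then $\alpha_j\subsetneq\alpha_l$ whenever $l$ lies in a later group than $j$.

For $S$ disjoint from all the $Y_a$, the matrix $[e^{P_l(\alpha_j\cup S)-P_l(S)}]_{j,l}$ annihilates the nonzero vector $(c_le^{P_l(S)})_l$. Expanding its determinant gives
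$$\sum_\pi\operatorname{sgn}(\pi)e^{E_\pi(S)}=0,\qquad E_\pi(S)=\sum_l\big(P_l(\alpha_{\pi(l)}\cup S)-P_l(S)\big).\tag{5.2}$$
Each $E_\pi$ has degree at most $d-1$.

If $\pi$ preserves every group, then $E_\pi-E_{\mathrm{id}}=\sum_l(Q_l(Z_{\pi(l)})-Q_l(Z_l))$ is constant. These permutations together contribute $ce^{E_{\mathrm{id}}}$, where $c$ is a positive multiple of the product of the determinants (5.1). Thus $c\neq0$. If there is only one group, we already have a contradiction. This includes the case $d=1$.

If $\pi$ does not preserve the groups, there are indices $j,l$ such that $l$ lies in a later group than $j$, while $\pi(l)$ lies in an earlier group than $\pi(j)$. Exchanging $\pi(j)$ and $\pi(l)$ adds
$$(P_l-P_j)(\alpha_{\pi(j)}\cup S)-(P_l-P_j)(\alpha_{\pi(l)}\cup S)$$
to $E_\pi$, and this is $\succ0$ by (b). Such exchanges cannot continue forever, so they end at a permutation which preserves the groups. Hence $E_{\mathrm{id}}\succ E_\pi$.

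The induction hypothesis, applied to the at most $q!$ terms of (5.2), now gives $c=0$. This is a contradiction. □

**Theorem 5.1.3.** *Let $|A|$ be large in terms of $d$, $q$ and $m$. Suppose $\sum_{j=1}^qc_je^{P_j}=0$, where each $P_j$ has degree at most $d$. Then there are a subset $A'$ with at least $m$ elements and a partition of the terms such that, on subsets of $A'$, the exponents in each part differ by constants and the terms in each part sum to zero.*

*Proof.* Pass to a large subset by (a), and merge terms whose exponents differ by a constant. The remaining exponents are totally ordered by $\succ$. Lemma 5.1.2 shows that their coefficients vanish, starting with the greatest. □

We draw two consequences.

**Corollary 5.1.4.** *Let $V\subseteq\mathbb C^n$ be an algebraic set, and let $|A|$ be large in terms of $V$, $d$ and $m$. Suppose that $P_1,\dots,P_n$ have degree at most $d$ and that $(e^{P_j(S)})_j\in V$ for all $S$. Then there is a subset $A'$ with at least $m$ elements such that*
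$$\big(e^{P_j(\emptyset)+t\hat P_j(U)}\big)_j\in V\quad\text{for all }t\in\mathbb R\text{ and all nonempty }U\subseteq A'.$$

*Proof.* Substituting $e^{P_j}$ into a defining equation of $V$ gives a relation $\sum_lc_le^{R_l}=0$, where each $R_l$ is an integer combination of the $P_j$. Apply Theorem 5.1.3. Within each part, $\hat R_l(U)$ is the same for all terms, so $\sum_lc_le^{R_l(\emptyset)+t\hat R_l(U)}=0$. Repeat for each of the finitely many defining equations, shrinking the subset each time. □

**Corollary 5.1.5.** *Let $|A|$ be large in terms of $d\geq 1$. Let $\gamma_1,\gamma_2,\gamma_3,\beta$ be multiplicative, with $\beta(v)>0$ and $\beta(v)\ne\gamma_l(v)$ for all $l$ and $v$. If $c>0$, then*
$$c_1\gamma_1+c_2\gamma_2+c_3\gamma_3-c\beta$$
*is not the exponential of a real function of degree at most $d$.*

*Proof.* Suppose it equals $e^P$. Apply the operator from Lemma 5.1.1 at three points $v_1,v_2,v_3$. We obtain a linear relation among $\beta(S)$ and the eight functions $e^{P(\alpha\cup S)}$ with $\alpha\subseteq\{v_1,v_2,v_3\}$. The coefficient of $\beta$ is nonzero.

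In the partition given by Theorem 5.1.3, this term cannot be alone in its part. On a subset with at least three elements we therefore have $e^{P(\alpha\cup S)}=c'\beta(S)$ for some $\alpha$ and some $c'>0$. On that subset,
$$\sum_lc_l\gamma_l(\alpha)\gamma_l(S)=(c'+c\beta(\alpha))\beta(S).$$
The coefficient on the right is positive, which contradicts Lemma 5.1.1. □

## 5.2 Preliminary Results on Kernels

**Lemma 5.2.1.** *Let $L$ be irreducible of order at most $d$, where $d\geq2$. Then any two points are joined in $G(L)$ by a path with at most $d$ vertices. If $|\mathcal X|$ is large in terms of $d$ and $m$, then $G(L)$ contains a clique of size $m$.*

*Proof.* Rescale to unit diagonal. Consider an induced path with ends $i,j$ and interior $T$. If $S\subsetneq T$, then $i$ and $j$ are disconnected in $S\cup\{i,j\}$, so $u_{ij}(S)=1$. On the other hand, $L^T_{ij}\det L_T$ is, up to sign, the product of the entries along the path. By (2.1), $J(T\cup\{i,j\})=\log u_{ij}(T)\ne0$. Shortest paths are induced, so the first claim follows.

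Now consider an induced star with center $i$ and leaves $T$, and put $a_v=|L_{iv}|^2$. For $S\subseteq T$ we have $\det L_S=1$ and $\det L_{S\cup\{i\}}=1-\sum_{v\in S}a_v$. Thus $J(T\cup\{i\})$ is an iterated difference of $\log(1-x)$ with positive steps. All derivatives of this function are negative on $[0,1)$, so $J(T\cup\{i\})<0$. There is therefore no induced star with $d$ leaves.

A large graph of bounded diameter has a vertex of large degree. Its neighborhood has no independent set of size $d$, so Ramsey's theorem gives the clique. □

The next lemma limits the attraction which any matrix can express, whether or not it is Hermitian.

**Lemma 5.2.2.** *For $T\subseteq\{0,1,2,3\}$ let $p_T>0$, with $p_T=1$ when $|T|\le1$, and with $p_{12},p_{13},p_{23}\neq1$. Let $\lambda_{ij}\ge0$, with $\lambda_{01},\lambda_{02},\lambda_{03}>0$, and put $\lambda(T)=\sum_{\{i,j\}\subseteq T}\lambda_{ij}$. For all sufficiently large $t$, no complex matrix has principal minors $p_Te^{t\lambda(T)}$.*

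*Proof.* Suppose such matrices $M$ exist along a sequence $t\to\infty$. They have unit diagonal, and
$$M_{ij}M_{ji}=1-p_{ij}e^{t\lambda_{ij}}=O(e^{t\lambda_{ij}}).$$
When $i,j\ne0$, the reciprocal of this quantity is $O(e^{-t\lambda_{ij}})$.

Consider the two products of entries around a triple $T$. Their product is $O(e^{t\lambda(T)})$, and the expansion of $\det M_T$ shows that their sum is too. Hence each is $O(e^{t\lambda(T)})$.

Let $\Lambda=\lambda(\{0,1,2,3\})$ and $\varepsilon=\min_j\lambda_{0j}>0$. A permutation which is not a four-cycle puts $0$ and some $j$ in different cycles. It therefore contributes $O(e^{t(\Lambda-\varepsilon)})$ to $\det M$. A four-cycle contributes, up to sign,
$$M_{0a}M_{ab}M_{bc}M_{c0}=\frac{(M_{0a}M_{ac}M_{c0})(M_{ab}M_{bc}M_{ca})}{M_{ac}M_{ca}}=O(e^{t(\Lambda-\lambda_{0b})}).$$
Thus $\det M=o(e^{t\Lambda})$, which contradicts $\det M=p_{0123}e^{t\Lambda}$. □

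**Lemma 5.2.3.** *Let $L$ have order at most $d$. Let $A$ be a clique of $G(L)$ which is large in terms of $d$ and $m$, and let $i\notin A$. Then $A$ has a subset $A'$ with at least $m$ elements such that $L$ has order at most two on $A'\cup\{i\}$.*

*Proof.* By Ramsey's theorem, there is a large $A'\subseteq A$ such that the signs of $J(T)$ and $J(T\cup\{i\})$ depend only on $|T|$ for $T\subseteq A'$. Here zero counts as a sign. Let $e$ be the order of $L$ on $A'\cup\{i\}$, and suppose that $e\geq3$.

Choose points $1,2,3\in A'$. If the $e$-element subsets of $A'$ have nonzero interactions, let $0$ be a fourth point of $A'$. Otherwise let $0$ be the point $i$. Put $B=\{0,1,2,3\}$.

For $S\subseteq A'\setminus B$, rescale $L^S_B$ to unit diagonal. The logarithm of its principal minor at $T\subseteq B$ is
$$P_T(S)=\sum_{T'\subseteq T,\ |T'|\ge2}\ \sum_{U\subseteq S}J(T'\cup U).$$
By Theorem 2.3.2 and Corollary 5.1.4, there is a set $U\subseteq A'\setminus B$ of size $e-2$ such that the numbers $e^{P_T(\emptyset)+t\hat P_T(U)}$ are the principal minors of a complex matrix for every real $t$.

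Interactions of more than $e$ points vanish on $A'\cup\{i\}$, so
$$\hat P_T(U)=\sum_{\{a,b\}\subseteq T}\lambda_{ab},\qquad\lambda_{ab}=J(U\cup\{a,b\}).$$
By our choice of $B$, the numbers $\lambda_{01},\lambda_{02},\lambda_{03}$ share a nonzero sign, and the other three have this sign or vanish. We also have $u_{12},u_{13},u_{23}<1$, because $A$ is a clique. After replacing $t$ by $-t$ if necessary, this contradicts Lemma 5.2.2. □

## 5.3 Bounded Order Implies Order Two

**Theorem 5.3.1.** *For every $d\geq2$ there is a number $n(d)$ such that every irreducible kernel of order at most $d$ on at least $n(d)$ points has order two. It is therefore a Szegő kernel or an elliptic kernel.*

*Proof.* Fix $T$ with $3\le|T|\le d$. We must show that $J(T)=0$.

By Lemma 5.2.1 there is a large clique. Fix a point $v_0$ of it, and join each point of $T$ to $v_0$ by a shortest path. The union $W$ of these paths is connected and has at most $d^2$ points. Remove $W$ from the clique, and apply Lemma 5.2.3 once for each $i\in W$. We obtain a clique $A$, still as large as we need, such that $L$ has order at most two on $A\cup\{i\}$ for every $i\in W$.

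*Every point of $W$ is adjacent to all of $A$.* By Lemma 4.1.1, each point of $W$ is adjacent to all of $A$ or to none of it. The point $v_0$ is of the first kind. If both kinds occur, there are adjacent $i,j\in W$ with $j$ of the first kind and $i$ of the second. For $S\subseteq A$ we then have
$$L^S_{ii}=L_{ii},\qquad L^S_{ij}=L_{ij},\qquad L^S_{jj}=L_{jj}\prod_{v\in S}u_{jv}.$$
Hence
$$u_{ij}(S)=1-\frac{|L_{ij}|^2}{L_{ii}L_{jj}}\prod_{v\in S}u_{jv}^{-1},\qquad u_{jv}<1.$$
By (2.1), $\log u_{ij}(S)$ has degree at most $d$. This contradicts Corollary 5.1.5.

*The sets $A\cup\{i\}$ have common coordinates.* Normalize $L$ on $A\cup W$ at a point $o\in A$. If $L_A$ is a Szegő kernel, then so is each $L_{A\cup\{i\}}$, by Theorem 4.2.1 and Lemma 4.2.3. Each satisfies (I) by Theorem 3.1.1, and we can choose the vectors $z$ to agree on $A$.

If $L_A$ is not a Szegő kernel, then neither is any $L_{A\cup\{i\}}$. Each satisfies (II), and we can choose the vectors $g$ to agree on $A$. The line in the proof of Theorem 4.2.1 is determined by the points of $A$. The modulus $k$ and the coordinates of $A$ can thus be chosen independently of $i$.

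In either case, after rescaling $L$, there is a matrix $M$ on $A\cup W$ of the form in Section 3.1 or 3.2 which agrees with $L$ except possibly at off-diagonal entries within $W$. We do not yet know that points of $W$ have distinct coordinates. Their coordinates do differ from those of $A$, since $L$ is positive definite.

*The remaining entries agree.* Take distinct $i,j\in W$, and put $\delta=L_{ij}-M_{ij}$. For $S\subseteq A$, we have $L^S_{ij}=M^S_{ij}+\delta$, while $L^S$ and $M^S$ have the same diagonal entries at $i$ and $j$. Define a multiplicative function by
$$\gamma(v)=\frac1{b_v(i)\overline{b_v(j)}},\qquad\text{so that }|\gamma(v)|>1.$$
Theorems 3.1.1 and 3.2.2 give
$$M_{ii}M_{jj}\,u_{ij}(S)=M_{ii}M_{jj}-|M_{ij}|^2-2\operatorname{Re}\big(\overline{\mu(S)}\,\delta\,\gamma(S)\big)-|\delta|^2|\gamma(S)|^2.$$
Here $\mu(S)=M_{ij}$, except that $\mu(S)=\overline{M_{ij}}$ in the elliptic case with $|S|$ odd.

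In the Szegő case, the real part is a linear combination of $\gamma(S)$ and $\overline{\gamma(S)}$. In the elliptic case $\gamma$ is real, and it is a linear combination of $\gamma(S)$ and $(-1)^{|S|}\gamma(S)$. Since $|\gamma(v)|^2>|\gamma(v)|>1$, Corollary 5.1.5 applies with $\beta=|\gamma|^2$ and forces $\delta=0$.

Thus $L_W=M_W$. The determinant formulas of Chapter 3 now give $J(T)=0$. □

**Corollary 5.3.2.** *A positive $L$-ensemble of order at most $d$ is a union of independent processes on disjoint blocks. Each block has a Szegő kernel, an elliptic kernel, or fewer than $n(d)$ points.*

**Corollary 5.3.3.** *A continuous kernel on a nonempty open subset of $\mathbb R^m$ has infinite order if $m\ge3$. For real kernels, the same holds when $m=2$.*

*Proof.* Restrict to a ball on which the kernel has no zeros. If its order were finite, Theorem 5.3.1 would give an injection $i\mapsto z_i$ into the disc, or $i\mapsto x_i$ into the circle $\mathbb R/2K\mathbb Z$. For a real kernel the image would lie in an interval. The injection is continuous because $u_{ij}\to0$ as $j\to i$. This contradicts invariance of domain. □

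We end with two comments on the hypotheses. First, a size condition is necessary. The proof of Lemma 5.2.1 shows that a kernel whose graph is a path on $d$ points has order $d$, so $n(d)>d$ for $d\geq3$. Our upper bound comes from repeated uses of Ramsey's theorem and is enormous.

Second, the Hermitian hypothesis is necessary. Take the matrix of Section 3.1 on any number $n\geq3$ of real points, distinct except that $z_1=z_2$. Add a small $\delta>0$ to $M_{12}$ and subtract it from $M_{21}$. Principal minors which omit $1$ or $2$ are unchanged. For $S$ disjoint from $\{1,2\}$, the Schur complement on $\{1,2\}$ is
$$\begin{bmatrix}Q(S)&Q(S)+\delta\\Q(S)-\delta&Q(S)\end{bmatrix},\qquad Q(S)=M_{11}\prod_{v\in S}b_v(1)^2,$$
and its determinant is $\delta^2$. All principal minors are therefore positive, and we have an $L$-ensemble whose matrix has no zero entries. Its odds ratio $u_{12}(S)=\delta^2/Q(S)^2$ has a logarithm of degree one, so its order is exactly three.

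# Chapter 6. Open Problems and Future Work

**Chapter 4**

- Classify the Ising models which are determinantal with a non-Hermitian kernel.
- Answer the same question for Pfaffian point processes.

**Chapter 5**

- Find the growth rate of the smallest possible $n(d)$. Is it linear in $d$?
- Which finite orders occur for arbitrarily large non-Hermitian $L$-ensembles without zero entries?
- If all interactions of three or more points are small, must the process be close to one of those in Corollary 4.2.2?

# Bibliography

J. Agler and J. E. McCarthy. Complete Nevanlinna–Pick Kernels. *Journal of Functional Analysis*, 175:111–124, 2000.

É. Borel. Sur les zéros des fonctions entières. *Acta Mathematica*, 20:357–396, 1897.

A. I. Bufetov. Conditional Measures of Determinantal Point Processes. arXiv:1605.01400, 2016.

G. Frobenius. Über die elliptischen Functionen zweiter Art. *Journal für die reine und angewandte Mathematik*, 93:53–68, 1882.

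M. Gaudin. Une famille à un paramètre d'ensembles unitaires. *Nuclear Physics*, 85:545–575, 1966.

H.-O. Georgii and H. J. Yoo. Conditional Intensity and Gibbsianness of Determinantal Point Processes. *Journal of Statistical Physics*, 118:55–84, 2005.

H. Hino and K. Yano. An Embedding Structure of Determinantal Point Process. *Information Geometry*, 7, 2024.

A. Kulesza and B. Taskar. Determinantal Point Processes for Machine Learning. *Foundations and Trends in Machine Learning*, 5(2–3):123–286, 2012.

S. Lin and B. Sturmfels. Polynomial Relations among Principal Minors of a 4×4-Matrix. *Journal of Algebra*, 322:4121–4131, 2009.

R. Loewy. Principal Minors and Diagonal Similarity of Matrices. *Linear Algebra and its Applications*, 78:23–64, 1986.

J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift*, 44:612–618, 1939.

J. K. Rising. *Advances in the Theory of Determinantal Point Processes*. PhD thesis, University of Pennsylvania, 2013.

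K. Sadeghi and A. Rinaldo. Markov Properties of Discrete Determinantal Point Processes. In *Proceedings of AISTATS*, 2019. arXiv:1810.02294.

T. Shirai and Y. Takahashi. Random Point Fields Associated with Certain Fredholm Determinants II: Fermion Shifts and Their Ergodic and Gibbs Properties. *The Annals of Probability*, 31(3):1533–1564, 2003.

T. Tadić. Graphical Structure of Conditional Independencies in Determinantal Point Processes. arXiv:1406.5577, 2014.

E. T. Whittaker and G. N. Watson. *A Course of Modern Analysis*. Cambridge University Press, 4th edition, 1927.
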